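# Individual Treatment Effects with Unobserved and Nonlinear Confounding: An Exact Identification Threshold and the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Removing hidden confounding usually requires an instrument, a proxy, repeated observations, or a restriction on the effects themselves. We show that the whole distribution of individual treatment effects can be recovered from one cross-section in which every response is affected by the treatment. We study the model $Y=\Gamma(Z)X+E$, with $m$ responses, a $K$-dimensional hidden confounder $Z$, an unknown nonlinear map $\Gamma$, and arbitrary dependence between $X$ and $Z$ subject to overlap. Identification holds for generic $\Gamma$ if and only if $K<m\kappa$, where $\kappa\in[0,1]$ is an explicit index of the distribution of $X$. A continuous dose thus needs exactly $K+1$ responses, and three doses need exactly $2K+1$. With finitely many treatment levels, the same threshold suffices when the dose–response shapes are unknown. Under a pervasiveness condition and smoothness $s$, the minimax squared error for the individual effects of $n$ units is of order $n^{-2s/(2s+K)}+1/m$. With enough responses, this is the rate available when the confounder is observed.

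## 1 Introduction

When a hidden variable drives both the choice of treatment and the response to it, neither the average effect nor its variation across units can be read from the data. The standard remedies bring in outside information: instruments (Heckman and Vytlacil, 1998; Masten and Torgovitsky, 2016), proxies (Miao et al., 2018; Feng, 2026), or repeated observations of each unit (Arellano and Bonhomme, 2012; Agarwal et al., 2020; Botosaru and Powell, 2026). Many genomic and clinical studies have none of these. They measure many responses, once, after treatment.

Most methods for such data let the hidden variables enter linearly. They assume that the effects vanish on known responses (Gagnon-Bartsch and Speed, 2012), are sparse (Wang et al., 2017), or are nearly orthogonal to the hidden loadings (Bing et al., 2022, 2024). Without such assumptions, Zheng et al. (2024) obtain bounds. Zhou et al. (2024) give nonparametric identification conditions for a categorical confounder.

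Jiang and Ning (2022) added products of observed and hidden variables, so that the effect of the treatment depends on $Z$. They estimate its constant part by projecting out all hidden loadings. The resulting bias does not vanish when the effect is aligned with those loadings, and the projection discards the heterogeneous effect that motivates the model. Heterogeneity can help to identify a mean effect in other settings (Lewbel, 2012; Schur et al., 2026). For unit-level effects under nonlinear confounding, the closest work is Feng (2026), which matches units on a separate set of proxies.

We consider the model

$$Y=\Gamma(Z)X+E. \tag{1}$$

Here $Y\in\mathbb R^m$ is the response and $E$ is noise. The observed vector $X\in\mathbb R^d$, $d\ge2$, has first coordinate 1, and its other coordinates are treatments, covariates, or known functions of them. The confounder $Z\in\mathcal Z=[0,1]^K$ is hidden, and $\Gamma:\mathcal Z\to\mathbb R^{m\times d}$ is unknown. The specification of Jiang and Ning corresponds to affine $\Gamma$. Let $\beta(z)$ be the last $d-1$ columns of $\Gamma(z)$. We call $\beta(Z_i)$ the *individual effect* of unit $i$, and $A=\mathbb E\beta(Z)$ the *average effect*.

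Our first result determines exactly when these effects are generically identified. Below the threshold $K<m\kappa$, the joint law of the treatment and all individual effects is unique, even among competing models whose confounder has any dimension. At or above the threshold, generic identification fails already for $A$. Our second result gives the minimax rate for the individual effects, with no logarithmic gap and no relation imposed between $m$ and $n$. To our knowledge, neither result was available for a continuous nonlinear confounder without instruments, proxies or repeated observations.

Several tools come from elsewhere. Polynomial perturbations are used as in Sauer et al. (1991), and the device of fixing one point before applying Fubini's theorem is from Barański et al. (2020). Covers of a design by hyperplanes appear in Hennig's (2000) study of finite mixtures of regressions. The ratio defining $\kappa$ is known in information theory (Chan et al., 2015), and Lemma 4 is close to the generic truncation theorem of Lovász (1977). Our denoising steps adapt arguments from graphon estimation (Gao et al., 2015; Xu, 2018).

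Section 2 explains the matching principle and gives two estimators. Section 3 states the threshold and the rates. Section 4 treats unknown dose–response shapes. All proofs are in the appendix.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_m=\|\cdot\|/\sqrt m$ for arrays with $m$ rows. For an integer $s\ge1$, $\|g\|_{(s)}\le L$ means that all partial derivatives of $g$ of order less than $s$ are bounded by $L$ and are $L$-Lipschitz.

The law $P_X$ has bounded support that spans $\mathbb R^d$. Given $X=x$, the confounder has a Lebesgue density $\pi(\cdot\mid x)$ that is positive on $\mathcal Z$ and otherwise arbitrary. In statements about rates, $C$, $\lesssim$ and $\asymp$ hide constants that depend only on $K$, $s$, $L$ and the treatment levels.

## 2 Matching Estimator via Collinearity

Consider a dose $T\in\{0,1,2\}$ and $X=(1,T)^T$. Three units with the same $Z$, one at each dose, have noise-free responses that satisfy

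$$y_0-2y_1+y_2=0 .$$

These are $m$ equations. Once the first unit is fixed, the other two have only $2K$ hidden coordinates. When $m>2K$, we therefore expect the equations to hold only if the three units share their confounder. The treated responses then reveal which units are comparable.

More generally, suppose that $X$ takes the values $x_1,\dots,x_J$, and define

$$\operatorname{res}(y_1,\dots,y_J)=\min_{\gamma\in\mathbb R^{m\times d}}\sum_{j=1}^J\|y_j-\gamma x_j\|_m^2 . \tag{2}$$

A false match has zero residual but uses $r\ge2$ different values of $Z$. Let $V_b$ be the span of the levels that use the $b$th value. The match solves $m\sum_b\dim V_b$ equations in $md+(r-1)K$ unknowns. This count suggests the following index, defined for any law of $X$:

$$\kappa=\inf\left\{\frac{\sum_{b=1}^r\dim V_b-d}{r-1}\;:\;r\ge2,\ \ \mathbb P\Big(X\in\bigcup_{b=1}^rV_b\Big)=1\right\}. \tag{3}$$

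The $V_b$ range over nonzero linear subspaces of $\mathbb R^d$, and we call such a family a *cover*. We always have $0\le\kappa\le1$.

| Design | $\kappa$ | Smallest $m$ with $K<m\kappa$ |
|---|---|---|
| Binary treatment alone | $0$ | none |
| Binary treatment and a binary covariate, $d=3$ | $1/3$ | $3K+1$ |
| Three doses, $d=2$ | $1/2$ | $2K+1$ |
| $J>d$ levels, any $d$ linearly independent | $\frac{J-d}{J-1}$ | $\lfloor K\frac{J-1}{J-d}\rfloor+1$ |
| Binary treatment and a continuous covariate, $d=3$ | $1$ | $K+1$ |
| Continuous dose, polynomial of any degree | $1$ | $K+1$ |

To check the table, note that a cover containing $\mathbb R^d$ has ratio at least 1. In the first four rows, a cover by proper subspaces has $\sum_b\dim V_b\ge\max(J,r)$, so the $J$ lines are optimal. In the fifth row such a cover must contain two planes, and in the sixth none exists.

We now describe two estimators for finitely many levels. Given i.i.d. data $(X_i,Y_i)_{i=1}^n$, let $I_j=\{i:X_i=x_j\}$. The constants $s$ and $L$ are those of Assumptions 3 and 4 below, and $C_0=3JL^2$. Each algorithm returns zero if its constraints are infeasible. The estimate $\hat\beta_i$ consists of the last $d-1$ columns of $\hat\Gamma_i$.

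**Algorithm 1 (Matching via SVD).**

1. Compute the best approximation of rank at most $R=\lceil(n\wedge m)^{K/(2s+K)}\rceil$ to the $n\times m$ response matrix. Call its rows $\hat F_i$.
2. For each $\tau=(i_1,\dots,i_J)\in I_1\times\dots\times I_J$, compute $r_\tau=\operatorname{res}(\hat F_{i_1},\dots,\hat F_{i_J})$ and the minimizer $\hat\gamma_\tau$ in (2).
3. Minimize $\sum_\tau w_\tau r_\tau$ over $w\ge0$, subject to $1\le\sum_{\tau\ni i}w_\tau\le C_0$ for every $i$.
4. Return $\hat\Gamma_i=\sum_{\tau\ni i}w_\tau\hat\gamma_\tau/\sum_{\tau\ni i}w_\tau$, with entries truncated to $[-L,L]$.

This takes polynomial time for fixed $J$. The second estimator is not computationally efficient, but it uses all of the available smoothness. It forces the fitted confounders to overlap across treatment levels.

**Algorithm 2 (Balanced least squares).**

1. Partition $\mathcal Z$ into cubes of side $h=1/\lceil n^{1/(2s+K)}\rceil$. Call $(u_1,\dots,u_n)\in\mathcal Z^n$ *balanced* if, for every cube $Q$, every $j$, and every polynomial $q$ of degree less than $s$,
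$$\sum_{i:\,u_i\in Q}q(u_i)^2\le C_0\sum_{i\in I_j:\,u_i\in Q}q(u_i)^2 . \tag{4}$$
2. Let $\mathcal N$ be a smallest $h^s$-net, in the entrywise supremum norm, within the class of maps satisfying Assumption 4.
3. Choose $H\in\mathcal N$ and a balanced $(u_i)$ that bring $\sum_i\|Y_i-H(u_i)X_i\|^2$ within 1 of its infimum. Call them $\hat H$ and $(\hat u_i)$.
4. Return $\hat\Gamma_i=\hat H(\hat u_i)$.

## 3 Theoretical Results

### 3.1 The identification threshold

We compare the truth with all models $Y=GX+E$ in which $G$ is a bounded random $m\times d$ matrix. Such a model is *admissible* if it satisfies the next two assumptions. Its average effect is the mean of the last $d-1$ columns of $G$.

**Assumption 1.** The law of $(G,X)$ has the same null sets as the product of its marginals.

**Assumption 2.** Given $X=x$, the noise is centered and independent of $G$. For each $v\in\mathbb R^m$, the function $t\mapsto\mathbb E(e^{tv^TE}\mid X=x)$ is entire and has no complex zeros.

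Assumption 1 is overlap. For finitely many levels it says that $\mathbb P(X=x_j\mid G)>0$ almost surely. It holds in model (1) because $\pi>0$. Assumption 2 allows any centered Gaussian noise, as well as the addition of centered compound Poisson noise with bounded jumps. The noise law is unknown. It may be heteroscedastic, correlated across responses, and dependent on $x$.

To define genericity, fix a map $\Gamma_0$ and put $\Gamma=\Gamma_0+\theta$. Here $\theta$ ranges over the $\mathbb R^{m\times d}$-valued polynomials of degree at most $md$, with Lebesgue measure on the coefficients.

**Theorem 1.** *Consider model (1) under Assumption 2.*

*(i) Suppose that $K<m\kappa$. For every Lipschitz $\Gamma_0$ and almost every $\theta$, the following holds simultaneously for all $\pi$ and all noise laws. Every admissible model with the same law of $(X,Y)$ satisfies*
$$(X,G)\overset{d}{=}(X,\Gamma(Z)).$$
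*Moreover, $\Gamma(Z)$ is almost surely a function of $(X,\Gamma(Z)X)$.*

*(ii) Suppose that $K\ge m\kappa$. There is a nonempty $C^1$-open set of maps $\Gamma$ with the following property. Whenever $\pi$ is bounded away from zero, some admissible model has the same law of $(X,Y)$ and a different average effect.*

*(iii) If $K>m\kappa$ and $\kappa<1$, the property in (ii) holds for every $\Gamma_0\in C^1$ and almost every $\theta$.*

Part (i) identifies the average effect, the effect on each treatment group, and the proportion of units with a negative effect on each response. The exceptional set does not depend on $\pi$, so units may select treatment according to their own gains. The analyst need not know $K$, since the dimension of the competing models is unrestricted. Conversely, the competitors built for (ii) and (iii) also have a $K$-dimensional confounder.

Some exceptional set is unavoidable. It contains the model without interactions, $\Gamma(z)x=\Gamma(0)x+B^Tz$ with $B\ne0$, in which a small shift of $z$ that is linear in $x$ can be absorbed into the effect. The heterogeneity that Jiang and Ning project away is therefore the source of identification.

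### 3.2 The minimax rate

Now let $X$ take the values $x_1,\dots,x_J$. We keep $K$ and these levels fixed, and let $m$ and $n$ vary freely. Put $\mathcal Z^+=[-1,2]^K$.

**Assumption 3.** For all $z\in\mathcal Z$ and all $j$, $L^{-1}\le\mathbb P(X=x_j)\pi(z\mid x_j)\le L$. For all $v$, $\mathbb E(e^{v^TE}\mid X,Z)\le e^{L\|v\|^2/2}$.

**Assumption 4.** The entries of $\Gamma$ are defined on $\mathcal Z^+$ and satisfy $\|\cdot\|_{(s)}\le L$. For all $z_1,\dots,z_J\in\mathcal Z^+$,

$$\operatorname{res}\big(\Gamma(z_1)x_1,\dots,\Gamma(z_J)x_J\big)\ge L^{-1}\max_{j,k}\|z_j-z_k\|^2 . \tag{5}$$

Assumption 3 allows correlated and heteroscedastic sub-Gaussian noise, and it requires no smoothness of the selection mechanism. Inequality (5) is a nonlinear version of pervasiveness. The next result shows that it follows from the eigenvalue condition on $D$ in Assumption 3 of Jiang and Ning. It also holds for any smooth map after a random linear perturbation.

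**Proposition 1.** *If $\kappa=0$, no map satisfies (5). If $\kappa>0$, then (5) holds with a constant independent of $m$ in each of the following cases.*

*(a) $\Gamma(z)x=\Gamma(0)x+D^T(x\otimes z)$ and $\lambda_{\min}(DD^T)\gtrsim m$.*

*(b) $\Gamma(z)x=\Gamma_0(z)x+D^T(x\otimes z)$, the entries of $\Gamma_0$ have uniformly bounded $\|\cdot\|_{(2)}$ norm, and the entries of $D$ are i.i.d. from a fixed bounded, centered, nondegenerate law. In this case the conclusion holds with probability at least $1-Ce^{-m/C}$, where $C$ does not depend on $m$.*

We measure the error per unit and per response by

$$\mathcal L=\frac1n\sum_{i=1}^n\|\hat\beta_i-\beta(Z_i)\|_m^2 .$$

**Theorem 2.** *Under Assumptions 3 and 4, Algorithm 2 satisfies*
$$\mathbb E\mathcal L\lesssim n^{-2s/(2s+K)}+\frac1m .$$
*If $m\ge2dK$ and $L$ exceeds a constant depending only on $K$, $s$ and the levels, then*
$$\inf_{\hat\beta}\ \sup\ \mathbb E\mathcal L\asymp n^{-2s/(2s+K)}+\frac1m ,$$
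*where the supremum is over all models satisfying the two assumptions.*

The first term is the usual nonparametric rate, and it remains when $Z_1,\dots,Z_n$ are revealed. The second is the cost of locating one unit's confounder, and it remains when $\Gamma$ is revealed. Hiding the confounder thus leaves the rate unchanged exactly when $m\gtrsim n^{2s/(2s+K)}$.

By Jensen's inequality, $\hat A=n^{-1}\sum_i\hat\beta_i$ obeys the same upper bound for $\mathbb E\|\hat A-A\|_m^2$. This holds however $A$ is aligned with the confounding. We do not claim that the rate is optimal for $A$ alone.

**Theorem 3.** *Let Assumptions 3 and 4 hold, and apply Algorithm 1 to $Y_i+\Delta_i$, where the $\Delta_i$ are arbitrary random vectors. Then*
$$\mathbb E\mathcal L\lesssim(n\wedge m)^{-2s/(2s+K)}+\Big(\frac{\log n}{n}\Big)^{2/K}+\frac1n\sum_i\mathbb E\|\Delta_i\|_m^2 .$$

With $\Delta_i=0$, the polynomial-time estimator is minimax optimal when $m\gtrsim n$ and $s(K-2)<K$. This covers every $K$ for Lipschitz maps, and every $s$ when $K\le2$. The last term shows that departures from linearity in $X$, or from exact low dimension, cost only their mean square.

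## 4 Extension to Unknown Dose–Response Shapes

Model (1) uses a known basis for the treatment. We now let $T\in\{1,\dots,J\}$ be an unordered label, with every value having positive probability. Write $Y=Fe_T+E$, where $e_j$ is the $j$th coordinate vector and the $m\times J$ matrix $F$ lists a unit's noise-free potential responses. Admissibility is defined as before, with $(F,T)$ in place of $(G,X)$.

Say that a model has *treatment rank $d$* if each row of $F$ lies almost surely in a fixed $d$-dimensional subspace of $\mathbb R^J$. The subspaces are unknown and may differ between responses. Let the true model be

$$F_{\ell j}=\Gamma_\ell(Z)\,x_{\ell j},$$

where $\Gamma_\ell$ is row $\ell$ of $\Gamma$, and the unknown nonzero vectors $x_{\ell1},\dots,x_{\ell J}$ span $\mathbb R^d$. Let $\kappa_\ell$ be their index (3).

**Theorem 4.** *Suppose that $K<\sum_{\ell=1}^m\kappa_\ell$. Let $\Gamma=\Gamma_0+\theta$, where $\Gamma_0$ is Lipschitz and $\theta$ is a polynomial of degree at most $J(mJd+1)$. For almost every $\theta$, the following holds for all $\pi$ and all noise laws satisfying Assumption 2. Every admissible model of treatment rank $d$ with the true law of $(T,Y)$ has the true law of $(T,F)$.*

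For vectors in general position the condition is $K<m(J-d)/(J-1)$, and Theorem 1(ii) shows that it cannot be relaxed. Taking $d=J-1$, one unknown linear relation among each response's potential values suffices once $m>(J-1)K$. Synthetic interventions (Agarwal et al., 2020) also complete a structured array of potential responses, but they use a period in which all units share a treatment. Here no unit is observed under two treatments.

## Appendix A. Proof of Theorem 1

The lemmas used here follow the proof.

### Part (i)

*Step 1: rich sequences.* Call a sequence $x_1,x_2,\dots$ in the support of $P_X$ *rich* if every polynomial of degree at most $2md$ that vanishes on it vanishes $P_X$-almost surely.

An i.i.d. sequence is almost surely rich. To see this, let $v(x)$ list the monomials of degree at most $2md$. If the span of $v(x_1),\dots,v(x_j)$ does not contain $v(X)$ almost surely, then a later draw enlarges it with probability one. This can happen only finitely often.

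A rich sequence spans $\mathbb R^d$. If it lies in a union of $r\le md$ subspaces, then so does $X$ almost surely, because the union is the zero set of the polynomial $\prod_b\operatorname{dist}(x,V_b)^2$.

*Step 2: false matches are exceptional.* Call $(\theta,z,(x_j))$ *bad* if some $\gamma\ne\Gamma(z)$ satisfies

$$\gamma x_1=\Gamma(z)x_1,\qquad\gamma x_j\in\Gamma(\mathcal Z)x_j\quad\text{for all }j. \tag{6}$$

The bad set is Borel. Indeed, adding the restrictions $\|\gamma\|\le k$ and $\|\gamma-\Gamma(z)\|\ge1/k$ makes it closed, by compactness.

Fix $z$ and a rich sequence, and suppose that $\theta$ is bad. Choose $z_j$ with $\gamma x_j=\Gamma(z_j)x_j$ and $z_1=z$, and group the indices by the value of $z_j$. There are at least two groups, since otherwise $\gamma=\Gamma(z)$.

If there are $r\le md$ groups, let $V_b$ be the span of the $x_j$ in group $b$. These subspaces form a cover by Step 1. Since $K<m\kappa$,

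$$m\sum_{b=1}^r\dim V_b>md+(r-1)K. \tag{7}$$

If there are more groups, keep $r=md+1$ of them, including the one containing index 1. Let $V_b$ be the line through one $x_j$ from group $b$. Then (7) holds again, because $K\le m-1$ gives $mr-(r-1)K\ge r>md$.

In either case there are distinct points $u_1=z,u_2,\dots,u_r$ such that

$$\{\Gamma_0(u_b)+\theta(u_b)-\gamma\}v=0\qquad(v\in V_b,\ 1\le b\le r). \tag{8}$$

Polynomials of degree $md$ take arbitrary values at $r\le md+1$ distinct points. Hence (8) is a linear system in $\theta$ of rank $m\sum_b\dim V_b$. Its coefficients are locally Lipschitz in $(\gamma,u_2,\dots,u_r)$, which has $md+(r-1)K$ coordinates. By (7) and Lemma 2, the set of such $\theta$ is null. Only countably many families $(V_b)$ arise from the fixed sequence, so the set of bad $\theta$ is null.

By Fubini's theorem, for almost every $\theta$ the bad set of $(z,(x_j))$ is null under $\mathrm{Leb}\otimes P_X^{\infty}$. Fix such a $\theta$. This choice involves neither $\pi$ nor the noise.

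*Step 3: uniqueness.* Take an admissible model with the true law of $(X,Y)$. By Lemma 1, $(X,GX)$ and $(X,\Gamma(Z)X)$ have the same law. Couple the two models so that these pairs coincide, with $G$ and $Z$ conditionally independent given the common pair. Put $X_1=X$, and draw $X_2,X_3,\dots$ from $P_X$ independently of everything else.

The event $GX\in\Gamma(\mathcal Z)X$ has probability one. By Assumption 1, so does $GX_j\in\Gamma(\mathcal Z)X_j$ for every $j\ge2$. Thus $\gamma=G$ satisfies (6) with $z=Z$. The law of $(Z,(X_j))$ is absolutely continuous with respect to $\mathrm{Leb}\otimes P_X^\infty$, so Step 2 gives $G=\Gamma(Z)$ almost surely.

Finally, two conditionally independent variables that are equal are functions of the conditioning variable. Taking the competitor to be the true model proves the last assertion.

### Parts (ii) and (iii)

It suffices to verify the hypothesis of Lemma 3. Put $k=\min(K,m)$, so that $m\kappa\le k\le m$. Write $z=(z',z'')\in\mathbb R^k\times\mathbb R^{K-k}$.

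*The case $\kappa=1$.* Here $k=m$. Let $\Gamma^0(z)$ have first column $z'$ and all other columns zero. Choose $M\ne0$ with first column zero and $\|Mx\|\le1/8$ on the support of $P_X$. For $\omega$ uniform on $[3/8,5/8]^K$, set $\gamma(\omega)=\Gamma^0(\omega)+M$. Then $\gamma(\omega)x=\omega'+Mx\in[1/4,3/4]^m$.

If $\Gamma$ is sufficiently $C^1$-close to $\Gamma^0$, the contraction principle gives a unique $\zeta'$ with $\Gamma(\zeta',\omega'')x=\gamma(\omega)x$. The map $\omega\mapsto\zeta(x,\omega)=(\zeta',\omega'')$ is bi-Lipschitz uniformly in $x$, so $\zeta(x,\omega)$ has a uniformly bounded density. The last $d-1$ columns of $\Gamma$ have norm less than $\|M\|$, so $\gamma(\omega)\ne\Gamma(\zeta)$. Lemma 3 applies.

*The case $\kappa<1$.* A cover with $r$ members has ratio at least $(r-d)/(r-1)$, which tends to 1. The infimum in (3) is therefore attained, say by $V_1,\dots,V_r$. Each $V_b$ is proper, since otherwise the ratio would be at least 1. Each also has positive probability outside the others. For $r=2$ this follows from properness, and for $r\ge3$ deleting a redundant member would lower the ratio. Let $b(x)$ be the first index with $x\in V_b$.

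Let $U_b$ be the space of $m\times d$ matrices whose rows lie in $V_b$, and let $\Pi_b$ be the orthogonal projection onto it. Thus $\Pi_b\gamma=0$ if and only if $\gamma$ vanishes on $V_b$. With $\zeta_b=(z_b',z'')$, define

$$\Phi(\gamma,z_1',\dots,z_r',z'')=\big(\Pi_b\{\Gamma(\zeta_b)-\gamma\}\big)_{b\le r}\in U_1\times\dots\times U_r .$$

Call a zero of $\Phi$ *regular* if all $\zeta_b$ are interior to $\mathcal Z$ and, for every $b$, the map $(\Phi,\zeta_b)$ has surjective derivative there.

Suppose that some regular zero has $\gamma\ne\Gamma(\zeta_b)$ for at least one $b$. Near this point the zero set is a $C^1$ manifold on which every $\zeta_b$ is a submersion. A generic $K$-dimensional subspace of the tangent space is mapped isomorphically by every $d\zeta_b$. We can therefore choose a small $K$-dimensional disc in the manifold, through this point, on which every $\zeta_b$ is bi-Lipschitz. Take $\omega$ uniform in its coordinates and $\zeta(x,\omega)=\zeta_{b(x)}(\omega)$. Then Lemma 3 applies. It remains to find such a zero.

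Call $\Lambda$ *good* if it has the properties in Lemma 4. An interior zero with $\partial_{z'}\Gamma(\zeta_b)=\Lambda$ for all $b$, where $\Lambda$ is good, is regular. Indeed, the derivative of $\Phi$ in $(\gamma,z_1',\dots,z_r')$ is onto, so any increment of $z''$ extends to a vector in $\ker d\Phi$. This kernel also contains $(\Lambda\delta,\delta,\dots,\delta,0)$ for every $\delta\in\mathbb R^k$. Hence each $d\zeta_b$ maps the kernel onto $\mathbb R^K$.

For (ii), choose distinct interior points $\zeta_b$ with a common $z''$, and matrices $\gamma_b\ne0$ with $\Pi_b\gamma_b=0$. Take a smooth $\Gamma$ with $\Gamma(\zeta_b)=\gamma_b$ and $\partial_{z'}\Gamma(\zeta_b)=\Lambda$, where $\Lambda$ is good. Then $\gamma=0$ gives a zero of the required kind. By the inverse function theorem, such a zero persists under small $C^1$ perturbations of $\Gamma$.

For (iii), we have $k>m\kappa$. Let $z^0$ be the center of $\mathcal Z$. For almost every $\theta$, the derivative $\partial_{z'}\Gamma(z^0)$ is good. The zero with $\gamma=\Gamma(z^0)$ and all $\zeta_b=z^0$ is then regular. Nearby zeros are also regular, and they form a manifold of dimension

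$$md+rk+(K-k)-m\sum_b\dim V_b=K+(r-1)(k-m\kappa)>K .$$

Near $z^0$, the map $\Gamma$ is injective in $z'$. So the nearby zeros with $\gamma=\Gamma(\zeta_b)$ for all $b$ have $\zeta_1=\dots=\zeta_r$, and they form a set of dimension only $K$. Any other nearby zero is of the required kind. ∎

**Lemma 1.** *If two admissible models have the same law of $(X,Y)$, they have the same law of $(X,GX)$.*

*Proof.* Condition on $X=x$ and fix $v$. Let $M_1,M_2$ be the moment generating functions of $v^TGx$ in the two models. They are entire of order at most one, because $G$ is bounded. By Assumption 2, both have the same zeros, with multiplicities, as the moment generating function of $v^TY$. Hadamard's factorization gives $M_1(t)=e^{at}M_2(t)$. The noise is centered, so $M_1'(0)=M_2'(0)$ and $a=0$. The Cramér–Wold theorem completes the proof. ∎

**Lemma 2.** *Let $\mathcal U\subset\mathbb R^a$. Let the matrix $M(u)$ and the vector $v(u)$ be locally Lipschitz on $\mathcal U$, with $\operatorname{rank}M(u)>a$ everywhere. Then $\{\theta\in\mathbb R^N:M(u)\theta=v(u)\text{ for some }u\in\mathcal U\}$ is Lebesgue null.*

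*Proof.* Cover $\mathcal U$ by countably many relatively open sets, on each of which a fixed minor of order $a+1$ is nonzero. On each set, Cramer's rule expresses $a+1$ coordinates of $\theta$ as a locally Lipschitz function of $u$ and the other $N-a-1$ coordinates. The solutions therefore lie in countably many locally Lipschitz images of subsets of $\mathbb R^{N-1}$. ∎

**Lemma 3.** *Suppose that $\pi\ge c>0$. Let $\omega$ have law $\nu$, and let $\gamma(\omega)$ and $\zeta(x,\omega)\in\mathcal Z$ be bounded measurable maps with*
$$\gamma(\omega)x=\Gamma(\zeta(x,\omega))x .$$
*Suppose that for each $x$ the density of $\zeta(x,\omega)$ is at most $C$, and that $\gamma(\omega)\ne\Gamma(\zeta(x,\omega))$ on a set of positive $P_X\otimes\nu$ measure. Then some admissible model has the true law of $(X,Y)$ and a different average effect.*

*Proof.* Put $\epsilon=c/(2C)$, and let $w(x,\omega)\in[\epsilon/2,\epsilon]$ be measurable. Let $P_x$ be the law of $\Gamma(Z)$ given $X=x$. Define the law of $G$ given $X=x$ by

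$$Q_x=P_x+\int w(x,\omega)\big\{\delta_{\gamma(\omega)}-\delta_{\Gamma(\zeta(x,\omega))}\big\}\,\nu(d\omega),$$

and keep the conditional noise law. The subtracted measure is at most $P_x/2$. So $Q_x$ is a probability measure with the same null sets as $\mathrm{Leb}\circ\Gamma^{-1}+\nu\circ\gamma^{-1}$. These null sets do not depend on $x$, which gives Assumption 1. The two point masses have the same image under $G\mapsto Gx$, so the law of $(X,Y)$ is unchanged.

The average effect changes by the last $d-1$ columns of $\iint w\{\gamma-\Gamma(\zeta)\}\,d\nu\,dP_X$. If this vanished for every $w$, those columns of $\gamma-\Gamma(\zeta)$ would vanish almost everywhere. The first column would then vanish too, because $\{\gamma-\Gamma(\zeta)\}x=0$ and $x$ has first coordinate 1. This contradicts the hypothesis. ∎

**Lemma 4.** *Let $V_1,\dots,V_r$ attain (3), and let $k\ge1$ be an integer with $m\kappa\le k\le m$. Almost every linear map $\Lambda:\mathbb R^k\to\mathbb R^{m\times d}$ is injective and makes the map*
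$$(\gamma,\delta_1,\dots,\delta_r)\mapsto\big(\Pi_b(\Lambda\delta_b-\gamma)\big)_{b\le r}$$
*onto $U_1\times\dots\times U_r$.*

*Proof.* Both properties are maximal-rank conditions, so it suffices to find one such $\Lambda$. For every nonempty $S\subset\{1,\dots,r\}$,

$$\sum_{b\in S}\dim V_b-\dim\sum_{b\in S}V_b\le\kappa(|S|-1).$$

For $|S|=r$ this is an equality. For $|S|<r$ it follows by merging the members of $S$ and applying (3) to the new cover. Multiplying by $m$ gives

$$\dim\sum_{b\in S}U_b\ge\sum_{b\in S}(\dim U_b-k)+k. \tag{9}$$

Rado's (1942) theorem states that the $U_b$ contain linearly independent subspaces of dimensions $n_b$ if and only if $\dim\sum_{b\in S}U_b\ge\sum_{b\in S}n_b$ for all $S$. By (9), for any $t$ it applies with $n_t=\dim U_t$ and $n_b=\dim U_b-k$ for $b\ne t$. Independence fails only on an algebraic set of spanning vectors. We can therefore choose subspaces $W_b\subset U_b$ of codimension $k$ such that $U_t+\sum_{b\ne t}W_b$ is a direct sum for every $t$ at once.

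Let $W=\bigoplus_bW_b$. Then $W\cap U_b=W_b$, so $\Pi_b(W^\perp)=U_b\cap W_b^\perp$, which has dimension $k$. A generic $\Lambda:\mathbb R^k\to W^\perp$ makes each $\Pi_b\Lambda$ an isomorphism onto this space. In particular, $\Lambda$ is injective.

Suppose that $(M_1,\dots,M_r)\in U_1\times\dots\times U_r$ is orthogonal to the range of the displayed map. Varying $\delta_b$ gives $M_b\in W_b$, and varying $\gamma$ gives $\sum_bM_b=0$. By independence, every $M_b$ is zero. ∎

## Appendix B. Proof of Theorem 2

Write $f_j(z)=\Gamma(z)x_j$ and $F_i=\Gamma(Z_i)X_i$. We use two consequences of Assumption 4. First, applying (5) with all but one of the points equal gives the lower bound in

$$\|f_j(z)-f_j(z')\|_m\asymp\|z-z'\|\qquad(z,z'\in\mathcal Z^+). \tag{10}$$

Second, for all $\gamma$, all $z_1,\dots,z_J\in\mathcal Z^+$ and all $k\le J$,

$$\|\gamma-\Gamma(z_k)\|_m^2\lesssim\sum_j\|\gamma x_j-f_j(z_j)\|_m^2 . \tag{11}$$

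Indeed, the levels span $\mathbb R^d$, so the left side is at most $C\sum_j\|\gamma x_j-f_j(z_k)\|_m^2$. Replacing $z_k$ by $z_j$ costs at most $C\max_j\|z_j-z_k\|^2$, and (5) bounds this by a multiple of the right side.

### Upper bound

*Step 1: the true confounders are balanced.* For each cube and level, consider the empirical Gram matrix of the monomials of degree less than $s$, rescaled to that cube. By Assumption 3, its expectation has all eigenvalues of order $nh^K$. Apply Bernstein's inequality to its entries. Outside an event of probability $Ch^{-K}e^{-nh^K/C}\lesssim1/n$, all these quadratic forms lie between $1/2$ and $3/2$ times their expectations.

The expectation of the sum on the left of (4) is at most $JL^2$ times that of the sum on the right. So $(Z_1,\dots,Z_n)$ is balanced outside the exceptional event. The loss is bounded, and this event contributes $O(1/n)$. From now on, condition on a balanced realization of $(X_i,Z_i)_{i\le n}$.

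*Step 2: the fit at the observed treatments.* The class $\{g:\|g\|_{(s)}\le L\}$ has supremum-norm entropy $O(\epsilon^{-K/s})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Hence $\log|\mathcal N|\lesssim mh^{-K}$.

Choose $H^*\in\mathcal N$ within $h^s$ of $\Gamma$. Put $F_i^*=H^*(Z_i)X_i$ and $\hat F_i=\hat H(\hat u_i)X_i$, and define

$$W_i(H)=\sup_{u\in\mathcal Z}\Big\{2\langle E_i,H(u)X_i-F_i\rangle-\tfrac12\|H(u)X_i-F_i\|^2\Big\}.$$

Comparing the least squares criterion with its value at $(H^*,(Z_i))$ gives

$$\tfrac12\sum_i\|\hat F_i-F_i\|^2\le\max_{H\in\mathcal N}\sum_iW_i(H)+\sum_i\|F_i^*-F_i\|^2-2\sum_i\langle E_i,F_i^*-F_i\rangle+1 .$$

By Lemma 5, $\mathbb Ee^{\lambda W_i(H)}\le C$ for a constant $\lambda>0$. The $W_i(H)$ are independent over $i$, so the expected maximum is at most $\lambda^{-1}(\log|\mathcal N|+n\log C)$. The inner products have mean zero. With $e_i=\|\hat F_i-F_i\|_m^2$, we obtain

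$$\frac1n\sum_i\mathbb Ee_i\lesssim\frac1m+\frac{1}{nh^K}+h^{2s}. \tag{12}$$

*Step 3: the fit at the other treatments.* Take $\rho_j$ from Lemma 6, and define

$$g_j(u)=\hat H(u)x_j-f_j\big(\rho_j(\hat H(u)x_j)\big).$$

Every entry of $g_j$ satisfies $\|\cdot\|_{(s)}\le C$. The map $y\mapsto y-f_j(\rho_j(y))$ is $C$-Lipschitz and vanishes on $f_j(\mathcal Z)$. Therefore $\|g_j(\hat u_i)\|_m^2\lesssim e_i$ for $i\in I_j$.

On each cube, each entry of $g_j$ is within $Ch^s$ of a polynomial of degree less than $s$. Apply (4) to these polynomials, and sum over cubes and entries. This yields

$$\sum_{i=1}^n\|g_j(\hat u_i)\|_m^2\lesssim\sum_{i\in I_j}\|g_j(\hat u_i)\|_m^2+nh^{2s}\lesssim\sum_{i\in I_j}e_i+nh^{2s}. \tag{13}$$

For $i\in I_k$, apply (11) with $\gamma=\hat\Gamma_i$, $z_k=Z_i$, and $z_j=\rho_j(\hat\Gamma_ix_j)$ for $j\ne k$. We get

$$\|\hat\Gamma_i-\Gamma(Z_i)\|_m^2\lesssim e_i+\sum_j\|g_j(\hat u_i)\|_m^2 .$$

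Averaging over $i$ and using (12) and (13) proves the upper bound.

### Lower bound

Let $Z$ and $X$ be independent and uniform, and let $E$ be independent standard Gaussian noise. For each of the first $\lceil m/2\rceil$ responses, take the signal to be the product of one coordinate of $x$ and one coordinate of $z$, cycling through the $dK$ pairs. Each pair occurs at least $m/(4dK)$ times. By Proposition 1(a), these responses ensure (5) for large $L$. The residual (2) is a sum over responses, so (5) holds whatever the other responses are. (Here $\kappa>0$, as Assumption 4 requires.)

We use the fact that every test between two laws with Kullback–Leibler divergence at most $a$ has average error probability at least $e^{-a}/4$ (Tsybakov, 2009, Chapter 2).

For the term $1/m$, set the remaining signals to zero and reveal $\Gamma$. Take $z$ with first coordinate at most $1/2$, and obtain $\tilde z$ by increasing that coordinate by $1/(2\sqrt m)$. The laws of the data given $Z_i=z$ and given $Z_i=\tilde z$ have divergence $O(1)$, while $\|\beta(z)-\beta(\tilde z)\|_m^2\gtrsim1/m$. So the two conditional risks for unit $i$ sum to at least $1/(Cm)$. Integrating over $z$ gives $\mathbb E\mathcal L\gtrsim1/m$.

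For the other term, reveal all $Z_i$. Let $\psi\ne0$ be smooth and supported inside the unit cube, with all derivatives up to order $s$ sufficiently small. For each cube $Q$ of side $h$ with corner $z_Q$, put $\psi_Q(z)=h^s\psi((z-z_Q)/h)$. For each remaining response $\ell$, let the second entry of $\Gamma_\ell$ be $\sum_Q\xi_{\ell Q}\psi_Q$ and let the other entries be zero. The $\xi_{\ell Q}$ are independent uniform signs. Assumption 4 holds for every choice of signs.

Put $S_Q=\sum_i\psi_Q(Z_i)^2$. Given $(X_i,Z_i)_{i\le n}$ and the other signs, the two values of $\xi_{\ell Q}$ give laws with divergence at most $CS_Q$. The corresponding vectors of effects on the units in $Q$ are at squared distance $4S_Q$. So the pair $(\ell,Q)$ contributes at least $\frac14\mathbb E(S_Qe^{-CS_Q})$ to the Bayes value of $nm\,\mathbb E\mathcal L$.

We have $\mathbb ES_Q\asymp nh^{2s+K}\asymp1$ and $\mathbb ES_Q^2\lesssim1$. By Jensen's inequality,

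$$\mathbb E(S_Qe^{-CS_Q})\ge\mathbb ES_Q\cdot\exp(-C\,\mathbb ES_Q^2/\mathbb ES_Q)\gtrsim1 .$$

There are $\lfloor m/2\rfloor h^{-K}$ pairs, so the Bayes risk is at least a constant times $1/(nh^K)\asymp n^{-2s/(2s+K)}$. ∎

**Lemma 5.** *Conditionally on $(X_i,Z_i)$, we have $\mathbb P(W_i(H)>w)\le Ce^{-w/C}$ for every $H\in\mathcal N$ and $w\ge1$.*

*Proof.* Let $\mathcal S=H(\mathcal Z)X_i$, let $y_0$ be a point of $\mathcal S$ nearest to $F_i$, and put $v=y_0-F_i$. For $y\in\mathcal S$ we have $\|v\|\le\|y-F_i\|$ and $\|y-y_0\|\le2\|y-F_i\|$. Hence

$$W_i(H)\le\Big\{2\langle E_i,v\rangle-\tfrac14\|v\|^2\Big\}+\sup_{y\in\mathcal S}\Big\{2\langle E_i,y-y_0\rangle-\tfrac1{16}\|y-y_0\|^2\Big\}.$$

The first term is zero if $v=0$, and is otherwise at most $4\langle E_i,v/\|v\|\rangle^2$. It therefore has an exponential tail.

By (10) applied to $H$, the part of $\mathcal S$ within distance $a$ of $y_0$ is covered by $(C/\epsilon)^K$ balls of radius $\epsilon a$. The tail form of Dudley's inequality (Vershynin, 2018, Theorem 8.1.6) then gives

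$$\mathbb P\Big(\sup_{y\in\mathcal S,\ \|y-y_0\|\le a}\langle E_i,y-y_0\rangle>ta\Big)\le Ce^{-t^2/C}.$$

If the second term exceeds $w$, this event occurs with $a=2^k\sqrt w$ and $t=a/128$ for some integer $k\ge0$. Summing over $k$ completes the proof. ∎

**Lemma 6.** *There is a map $\rho_j:\mathbb R^m\to\mathcal Z^+$, $C$-Lipschitz for $\|\cdot\|_m$, with $\rho_j(f_j(z))=z$ on $\mathcal Z$. If the entries of $g:\mathcal Z\to\mathbb R^m$ satisfy $\|\cdot\|_{(s)}\lesssim1$, then so do those of $\rho_j\circ g$.*

*Proof.* For $s=1$, the inverse of $f_j$ is Lipschitz by (10). Extend each of its coordinates to a Lipschitz function on $\mathbb R^m$, and truncate to $[0,1]$.

Let $s\ge2$, and equip $\mathbb R^m$ with $\|\cdot\|_m$. For $a\in\mathcal Z$, let $P_a$ be the pseudoinverse of $df_j(a)$. Its norm is at most $C$ by (10). The map $P_af_j$ has derivative $I_K$ at $a$, and its entries have bounded $\|\cdot\|_{(s)}$ norm. By the inverse function theorem, it has a local inverse $q_a$ with bounded $\|\cdot\|_{(s)}$ norm on a ball of constant radius around $P_af_j(a)$.

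By (10), there is a constant $\delta>0$ with two properties. The expression $q_a(P_ay)$ is defined whenever $\|y-f_j(a)\|_m\le3\delta$, and it equals $z$ if in addition $y=f_j(z)$.

Cover $f_j(\mathcal Z)$ by a bounded number of $\delta$-balls with centers $f_j(a_k)$. Let $\chi_k$ be a smooth function of $\|y-f_j(a_k)\|_m^2$ that equals 1 on the $k$th ball and 0 outside the concentric $2\delta$-ball. Set

$$\tilde\rho(y)=\sum_k\chi_k(y)\prod_{l<k}\{1-\chi_l(y)\}\;q_{a_k}(P_{a_k}y).$$

The weights sum to one on $f_j(\mathcal Z)$, so $\tilde\rho\circ f_j$ is the identity on $\mathcal Z$. Obtain $\rho_j$ by composing $\tilde\rho$ with a fixed smooth, compactly supported map $\mathbb R^K\to\mathcal Z^+$ that is the identity on $\mathcal Z$.

As multilinear forms, the derivatives of $\rho_j$ of order less than $s$ are bounded and Lipschitz, with constants independent of $m$. The same holds for the derivatives of $g$ in the norm $\|\cdot\|_m$. The chain rule gives the last assertion. ∎

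## Appendix C. Proofs of Theorem 3 and Proposition 1

*Proof of Theorem 3.* Let $\mathbf F$, $\mathbf E$ and $\boldsymbol\Delta$ have rows $F_i$, $E_i$ and $\Delta_i$. Replace $\Gamma$ by its Taylor polynomials on a grid with side of order $R^{-1/K}$. This gives a matrix $\mathbf F_R$ of rank at most $R$ whose entries are within $CR^{-s/K}$ of those of $\mathbf F$. For bounded $R$, the zero matrix serves.

Since $\hat{\mathbf F}$ is a best rank-$R$ approximation,

$$\|\hat{\mathbf F}-\mathbf F_R\|^2\le2\langle\mathbf F-\mathbf F_R+\boldsymbol\Delta+\mathbf E,\ \hat{\mathbf F}-\mathbf F_R\rangle .$$

The difference $\hat{\mathbf F}-\mathbf F_R$ has rank at most $2R$, so

$$\|\hat{\mathbf F}-\mathbf F_R\|\le2\big(\|\mathbf F-\mathbf F_R\|+\|\boldsymbol\Delta\|+\sqrt{2R}\,\|\mathbf E\|_{op}\big).$$

For unit vectors $u$ and $v$, the variable $u^T\mathbf Ev$ is sub-Gaussian. A union bound over nets of the two spheres gives $\mathbb E\|\mathbf E\|_{op}^2\lesssim n+m$. With $e_i=\|\hat F_i-F_i\|_m^2$, it follows that

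$$\frac1n\sum_i\mathbb Ee_i\lesssim R^{-2s/K}+\frac R{n\wedge m}+\frac1n\sum_i\mathbb E\|\Delta_i\|_m^2 . \tag{14}$$

For $i\in\tau$, inequality (11) gives $\|\hat\gamma_\tau-\Gamma(Z_i)\|_m^2\lesssim r_\tau+\sum_{k\in\tau}e_k$. Jensen's inequality and the two constraints on $w$ then yield

$$\sum_i\|\hat\Gamma_i-\Gamma(Z_i)\|_m^2\lesssim\sum_\tau w_\tau r_\tau+\sum_ie_i . \tag{15}$$

To bound the optimal cost, partition $\mathcal Z$ into cubes of side $h_1\asymp(\log n/n)^{1/K}$, with a sufficiently large constant. Let $n_{Qj}$ count the units in $I_j$ with $Z_i\in Q$. By Chernoff's inequality, with probability at least $1-C/n$ every $n_{Qj}$ lies between $1/2$ and $3/2$ times its mean.

On this event, give each tuple contained in a cube $Q$ the weight $w_\tau^*=\max_jn_{Qj}/\prod_jn_{Qj}$, and give the other tuples weight zero. A unit counted in $n_{Qj}$ has total weight $\max_kn_{Qk}/n_{Qj}\in[1,3L^2]$, so $w^*$ is feasible. Tuples within a cube satisfy $r_\tau\lesssim h_1^2+\sum_{k\in\tau}e_k$. Hence the optimal cost is at most $C(nh_1^2+\sum_ie_i)$.

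Combine this with (14) and (15). Truncation bounds the loss on the exceptional event. ∎

*Proof of Proposition 1.* If $\kappa=0$, some cover is a direct sum decomposition of $\mathbb R^d$. Assign a different point $u_b$ to each $V_b$, and let $\gamma$ agree with $\Gamma(u_b)$ on $V_b$. This gives zero residual, so (5) fails.

Now let $\kappa>0$. Let $R_j$ be the residuals from the least squares regression of $x_j\otimes z_j$ on $x_j$, and put $q=\sum_j\|R_j\|^2$. This is a nonnegative quadratic form in $(z_1,\dots,z_J)$.

If $q=0$, then for each coordinate $k$ there is a matrix $M$ with $Mx_j=z_{jk}x_j$ for all $j$. If the numbers $z_{1k},\dots,z_{Jk}$ were not all equal, the eigenspaces of $M$ would form a cover with ratio zero. Thus $q$ vanishes exactly when $z_1=\dots=z_J$, and so $q\gtrsim\max_{j,k}\|z_j-z_k\|^2$.

In case (a), the left side of (5) equals $\sum_j\|D^TR_j\|_m^2\ge\lambda_{\min}(DD^T)\,q/m$, which proves the claim.

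In case (b), let $\Pi$ be the residual projection in $\mathbb R^J$ for regression on the $x_j$. Put $v_\ell=\Pi(\Gamma_\ell(z_j)x_j)_{j\le J}$. The left side of (5) is $m^{-1}\sum_\ell\|v_\ell\|^2$. The terms are independent, and $\mathbb E\|v_\ell\|^2\ge\operatorname{Var}(D_{11})\,q$.

Write $z_j=z_1+tu_j$, with $t=\max_j\|z_j-z_1\|>0$. Since $\Pi$ annihilates $(\Gamma_\ell(z_1)x_j)_j$,

$$\frac{v_\ell}t=\Pi\Big(\int_0^1\partial_{u_j}\Gamma_\ell(z_1+a\,tu_j)\,x_j\,da\Big)_{j\le J}.$$

This is bounded and Lipschitz in $(z_1,t,u_2,\dots,u_J)$, uniformly in $\ell$. These arguments range over a bounded set of fixed dimension. Hoeffding's inequality on a net of constant size shows that $m^{-1}\sum_\ell\|v_\ell\|^2/t^2$ is uniformly bounded below, with probability at least $1-Ce^{-m/C}$. ∎

## Appendix D. Proof of Theorem 4

The idea is that a competing model must produce many false matches while using the same finite set of shape parameters for all of them.

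*Step 1: the exceptional set.* Put $N=mJd+1$. Fix a partition $S_1,\dots,S_r$ of $\{1,\dots,J\}$ with $r\ge2$ and $1\in S_1$. Consider the equations

$$\Gamma_\ell(u_b^a)\,x_{\ell j}=\gamma_\ell^a\,x'_{\ell j}\qquad(a\le N,\ \ell\le m,\ b\le r,\ j\in S_b). \tag{16}$$

Here the $Nr$ points $u_b^a\in\mathcal Z$ are distinct, $\gamma^a\in\mathbb R^{m\times d}$ has rows $\gamma^a_\ell$, and $x'_{\ell j}\in\mathbb R^d$.

Fix the points $u_1^1,\dots,u_1^N$. Apart from $\theta$, the number of remaining unknowns is

$$mJd+N\{md+(r-1)K\}.$$

Let $V_{\ell b}=\operatorname{span}\{x_{\ell j}:j\in S_b\}$. By polynomial interpolation at $Nr\le NJ$ points, the rank of (16) in $\theta$ is $N\sum_{\ell,b}\dim V_{\ell b}$. By (3),

$$\sum_{\ell,b}\dim V_{\ell b}\ge md+(r-1)\sum_\ell\kappa_\ell>md+(r-1)K .$$

The first and last expressions are integers, so the rank is at least $N\{md+(r-1)K\}+N$. This exceeds the number of unknowns. By Lemma 2, (16) is solvable only for a null set of $\theta$.

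The set of $(\theta,u_1^1,\dots,u_1^N)$ for which (16) is solvable is $\sigma$-compact, so Fubini's theorem applies. For almost every $\theta$, and for each of the finitely many partitions, (16) is solvable only for a Lebesgue null set of $(u_1^1,\dots,u_1^N)$. Fix such a $\theta$.

*Step 2: representing a competitor.* Let $F'$ be the potential response matrix in an admissible model of treatment rank $d$ with the true law of $(T,Y)$. Then $F'_{\ell j}=G_\ell x'_{\ell j}$ for a random matrix $G$ and fixed vectors $x'_{\ell j}$. Write $f_j(z)$ for column $j$ of the true matrix at $Z=z$. By Lemma 1, $F'e_j$ and $f_j(Z)$ have the same law given $T=j$.

Given $F'$, and independently of $T$, draw $\zeta_j$ from the true conditional law of $Z$ given $T=j$ and $f_j(Z)=F'e_j$. Then $(T,\zeta_T)$ has the law of $(T,Z)$. By Assumption 1, the law of $(F',\zeta_j)$ has the same null sets as its law given $T=j$. Consequently, for every $j$, we have $F'e_j=f_j(\zeta_j)$ almost surely, and $\zeta_j$ has a density.

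*Step 3: the points coincide.* Suppose that $\zeta_1,\dots,\zeta_J$ are not almost surely equal. Then some partition with $r\ge2$ is their pattern of equalities with positive probability. Draw $N$ independent copies of $(G,\zeta_1,\dots,\zeta_J)$ conditionally on this pattern.

Each $\zeta_j$ still has a density, so the $Nr$ resulting points are almost surely distinct. They solve (16), with the copies of $G$ as the $\gamma^a$. The $N$ copies of $\zeta_1$ have a joint density, which contradicts Step 1.

Hence all $\zeta_j$ equal $\zeta_T$ almost surely, and $F'=(f_1(\zeta_T),\dots,f_J(\zeta_T))$. Since $(T,\zeta_T)$ has the law of $(T,Z)$, the pair $(T,F')$ has the law of $(T,F)$. ∎
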